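\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\bbs}{\mathbb S}
\newcommand{\bx}{\mathbf x}
\newcommand{\bv}{\mathbf v}
\newcommand{\bu}{\mathbf u}
\newcommand{\bp}{\mathbf p}
\newcommand{\bq}{\mathbf q}
\newcommand{\bh}{\mathbf h}
\newcommand{\cU}{\mathcal U}
\newcommand{\cK}{\mathcal K}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cA}{\mathcal A}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title[Existence of optimal consensus controls]{A short existence proof for optimal consensus controls on the sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof that optimal controls exist for the first and second order swarm sphere models studied by Huang and Park (zero natural frequencies, a finite time horizon, and $L^2$ controls with a positive quadratic penalty). The cheapest control producing a given curve on the sphere is an explicit function of that curve, so it suffices to minimize over curves. The smallness condition in the original second order theorem is not needed: positive mass and nonnegative friction are enough.
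\end{abstract}

\maketitle

\section{Introduction}
When the state of an agent is a direction, such as a heading or a phase, a population of agents becomes a particle system on a sphere, and consensus means that the particles gather at one point. A basic example is the swarm sphere model, which goes back to Lohe \cite{Lo}. With zero natural frequencies it reads
\begin{equation}\label{free1}
\dot x_i=\kappa P_{x_i}\bar x,\qquad x_i\in\bbs^{d-1},\quad i\in[N]:=\{1,\dots,N\},
\end{equation}
where $\kappa$ measures the coupling and
\[
\bar x:=\frac1N\sum_{j=1}^Nx_j,\qquad P_yw:=w-\frac{\la w,y\ra}{\|y\|^2}\,y .
\]
Ha and Kim \cite{HK} studied its second order version, with mass $m$ and friction $\gamma$:
\begin{equation}\label{free2}
\dot x_i=v_i,\qquad
\dot v_i=F_i(\bx,\bv):=-\frac{\|v_i\|^2}{\|x_i\|^2}\,x_i-\frac\gamma m v_i+\frac\kappa m P_{x_i}\bar x .
\end{equation}
Here and below, bold letters denote $N$-tuples of vectors in $\R^d$.

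Optimal consensus control was considered for the Cucker--Smale model in \cite{BBCK,CFPT}, for \eqref{free1} and \eqref{free2} by Huang and Park \cite{HP}, and for a diffusive mean-field model on the sphere by Jung and Kim \cite{JK}. The main theorem of Huang and Park \cite[Theorem 2.2]{HP} gives an optimal control for the second order model, assuming that
\begin{equation}\label{small}
\theta:=\frac m\gamma\big(e^{\gamma T/m}-1\big)B<1,\qquad
B:=\max_i\|v_i(0)\|+\frac{2\kappa T}{m}+2M\sqrt T,
\end{equation}
where $T$ is the time horizon and $M$ bounds the $L^2$ norms of the controls. Their proof regularizes the system and bounds the velocities by a nonlinear Gronwall inequality. It then extracts limits of the controls and of the states separately, and checks in a weak formulation that these limits still satisfy the system.

Our aim is a simpler proof, which also dispenses with \eqref{small}. It rests on two observations. First, the quadratic term in \eqref{free2} is normal to the sphere and does no work, so the velocities are bounded by a direct integration. Second, \emph{every} $H^2$ curve on $(\bbs^{d-1})^N$ with the given initial data is a controlled trajectory, and its cheapest control is $\ddot\bx-F(\bx,\dot\bx)$. We still use the direct method, but with the curve as the only unknown. One subsequence is extracted, its limit is automatically a trajectory, and no product of a control and a state has to be passed to the limit.

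Both ideas have precedents. Eliminating the control of a fully actuated system is classical in geometric mechanics; see for instance \cite[Section 5]{CFM}. Existence for second order variational problems on manifolds was proved by Giamb\`o, Giannoni and Piccione \cite{GGP} for Riemannian cubics, by Schrader \cite{Sc} in the presence of a prescribed field, and by Goodman and Colombo \cite{GC} for several agents with a potential and fixed endpoints. The closest argument to ours is \cite[Lemma 4.2]{GC}, which contains the same type of velocity estimate and deduces weak $H^2$ compactness in local charts. Our contribution is to apply these ideas to the problem of \cite{HP}, where they need neither charts nor a Palais--Smale argument. No result of these papers, and no general existence theorem of control theory, is used below.

\section{Controlled swarm sphere models}\label{sec:2}
Throughout we fix
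\[
T,\lambda,m>0,\qquad \gamma\ge0,\qquad \kappa\in\R,\qquad
x_i^0\in\bbs^{d-1},\quad v_i^0\perp x_i^0\quad(i\in[N]).
\]
Let $\cU:=L^2(0,T;\R^d)$, with norm $\|\cdot\|_2$, and let $H^k:=H^k(0,T;\R^{dN})$. For $M\in[0,\infty]$ put
\[
\cK_M:=\{\bu\in\cU^N:\ \|u_i\|_2\le M\text{ for all }i\in[N]\},
\]
so that $\cK_\infty=\cU^N$. Solutions of differential equations are absolutely continuous and satisfy the equation almost everywhere. Besides the weak lower semicontinuity of the $L^2$ norm, the four theorems below use two textbook facts.
\begin{itemize}
\item[(A)] Let $f,g$ be smooth on an open set $D\subset\R^n$, and let $u$ be integrable on $[0,T]$. Then $\dot z=f(z)+g(z)u(t)$, $z(0)=z^0\in D$, has a unique maximal solution. If this solution stays in a compact subset of $D$, it is defined on all of $[0,T]$ \cite[Section I.5]{Ha}.
\item[(B)] For $k=1,2$, a bounded sequence in $H^k$ has a subsequence that converges weakly in $H^k$ and strongly in $C^{k-1}([0,T])$ \cite[Theorems 3.18 and 8.8]{Br}.
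\end{itemize}

\subsection{Second order model}
The controlled system of \cite{HP}, posed on the open set where all $x_i\ne0$, is
\begin{equation}\label{sys2}
\dot x_i=v_i,\qquad \dot v_i=F_i(\bx,\bv)+P_{x_i}u_i,\qquad
(x_i,v_i)(0)=(x_i^0,v_i^0),
\end{equation}
and the cost to be minimized is
\begin{equation}\label{cost}
\cJ(\bu):=\int_0^T\ell(\bx)\,\dd t+\frac\lambda N\sum_{i=1}^N\|u_i\|_2^2,
\qquad \ell(\bx):=\frac1N\sum_{i=1}^N\|x_i-\bar x\|^2 .
\end{equation}
The definition of $F_i$ gives the identity
\begin{equation}\label{normal}
\la x_i,F_i(\bx,\bv)\ra=-\|v_i\|^2-\frac\gamma m\la x_i,v_i\ra .
\end{equation}
We first check that every control has a trajectory, so that $\cJ$ is defined on all of $\cU^N$.

\begin{theorem}\label{wp2}
For every $\bu\in\cU^N$, system \eqref{sys2} has a unique solution on $[0,T]$. For all $i\in[N]$ and $t\in[0,T]$ it satisfies $\|x_i(t)\|=1$, $\la x_i(t),v_i(t)\ra=0$ and
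\begin{equation}\label{speed}
\|v_i(t)\|\le B_i:=\|v_i^0\|+\frac{2|\kappa|T}{m}+2\sqrt T\,\|u_i\|_2 .
\end{equation}
\end{theorem}

\begin{proof}
Consider the maximal solution given by (A). By \eqref{normal},
$\frac{\dd}{\dd t}\la x_i,v_i\ra=-\frac\gamma m\la x_i,v_i\ra$. The initial conditions then give $\la x_i,v_i\ra\equiv0$, and hence $\|x_i\|\equiv1$. Since $v_i\perp x_i$ and $\|\bar x\|\le1$,
\[
\frac{\dd}{\dd t}\|v_i\|^2
=-\frac{2\gamma}m\|v_i\|^2+2\Big\la v_i,\frac\kappa m\bar x+u_i\Big\ra
\le2\|v_i\|\Big(\frac{|\kappa|}m+\|u_i\|\Big).
\]
Fix $t$ in the interval of existence and let $V:=\max_{[0,t]}\|v_i\|$. Integrate up to a time at which this maximum is attained. As $\|v_i^0\|^2\le V\|v_i^0\|$ and $\int_0^T\|u_i\|\,\dd s\le\sqrt T\|u_i\|_2$, we get $V^2\le VB_i$, which proves \eqref{speed}. The solution thus stays in a compact subset of the domain, and by (A) it exists on $[0,T]$.
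\end{proof}

This contains \cite[Theorem 2.1]{HP}, where \eqref{small} is assumed and the velocity bound is $Be^{\gamma T/m}/(1-\theta)\ge B$. We come to the main theorem.

\begin{theorem}\label{opt2}
For every $M\in[0,\infty]$, the cost $\cJ$ attains its minimum on $\cK_M$. In particular, problem \eqref{sys2}--\eqref{cost} has an optimal control in $\cU^N$.
\end{theorem}

\begin{proof}
Define
\begin{gather*}
\cA:=\big\{\bx\in H^2:\ \|x_i\|\equiv1,\ x_i(0)=x_i^0,\ \dot x_i(0)=v_i^0\text{ for all }i\big\},\\
U[\bx]:=\ddot\bx-F(\bx,\dot\bx)\in\cU^N\qquad(\bx\in\cA).
\end{gather*}
For $\bx\in\cA$, differentiating $\|x_i\|^2=1$ gives $\la x_i,\dot x_i\ra=0$ and $\la x_i,\ddot x_i\ra=-\|\dot x_i\|^2$. So $U_i[\bx]\perp x_i$ by \eqref{normal}, that is, $P_{x_i}U_i[\bx]=U_i[\bx]$. Therefore
\begin{equation}\label{key}
\text{every $\bx\in\cA$ is the trajectory of the control $U[\bx]$.}
\end{equation}
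Conversely, the trajectory $\bx$ of any $\bu\in\cK_M$ lies in $\cA$ by Theorem \ref{wp2}, and $\|U_i[\bx]\|=\|P_{x_i}u_i\|\le\|u_i\|$ almost everywhere. Thus $U[\bx]\in\cK_M$ and $\cJ(U[\bx])\le\cJ(\bu)$. As $\mathbf 0\in\cK_M$, it follows that $\cJ$ has a minimizing sequence in $\cK_M$ of the form $U[\bx^n]$, with $\bx^n\in\cA$.

Since $\lambda>0$, the sequence $U[\bx^n]$ is bounded in $L^2$. By \eqref{speed} the $\dot\bx^n$ are uniformly bounded, so $\ddot\bx^n=U[\bx^n]+F(\bx^n,\dot\bx^n)$ is bounded in $L^2$. By (B) we may assume that $\bx^n\to\bx^*$ weakly in $H^2$ and strongly in $C^1$. Then $\bx^*\in\cA$, and $\ell(\bx^n)\to\ell(\bx^*)$ and $F(\bx^n,\dot\bx^n)\to F(\bx^*,\dot\bx^*)$ uniformly. In particular $U[\bx^n]\rightharpoonup U[\bx^*]$ in $L^2$. Weak lower semicontinuity of the norm and \eqref{key} now give $U[\bx^*]\in\cK_M$ and
\[
\cJ(U[\bx^*])\le\liminf_{n\to\infty}\cJ(U[\bx^n])=\inf_{\cK_M}\cJ .\qedhere
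\]
\end{proof}

The problem in \cite{HP} is posed on $\cU^N$, while the hypothesis \eqref{small} restricts the size of the control. One may therefore read \cite[Theorem 2.2]{HP} as a statement about $\cU^N$ or about $\cK_M$ with $M$ finite, and Theorem \ref{opt2} covers both readings. It also covers the parameters $m=\gamma=1$, $\kappa=1/2$, $T=4$ of the simulations in \cite[Section 3.2]{HP}, for which $\theta\ge4(e^4-1)>1$.

The existence proof is complete. For completeness we also derive the optimality condition, which \cite{HP} takes from Pontryagin's principle. This is the usual adjoint computation, and we claim no novelty for it. Put $w_i:=\frac\kappa m\bar x+u_i$. On the sphere, \eqref{sys2} reads $\ddot\bx=G(\bx,\dot\bx,\bu)$ with the polynomial
\[
G_i(\bx,\bv,\bu):=-\|v_i\|^2x_i-\frac\gamma mv_i+w_i-\la w_i,x_i\ra x_i ,
\]
and by (A) the trajectory is the only solution of this equation with the given initial data. Since $H^2\subset C^1$ and $G$ is affine in $\bu$, the map
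\[
H^2\times\cU^N\to\cU^N\times\R^{2dN},\qquad
(\bx,\bu)\mapsto\big(\ddot\bx-G(\bx,\dot\bx,\bu),\ \bx(0),\ \dot\bx(0)\big)
\]
is smooth. Its derivative in $\bx$ is invertible, because a linear initial value problem with coefficients and source in $L^2$ has a unique solution in $H^2$. By the implicit function theorem, the trajectory depends smoothly on $\bu$. Its derivative $\bh$ in a direction $(\eta_i)_i\in\cU^N$ solves
\[
\ddot\bh=G_\bx\bh+G_\bv\dot\bh+(P_{x_i}\eta_i)_i,\qquad \bh(0)=\dot\bh(0)=0 .
\]
Let $(\bp,\bq)$ solve the linear system $-\dot\bp=G_\bx^\top\bq+\nabla\ell(\bx)$, $-\dot\bq=\bp+G_\bv^\top\bq$ with $\bp(T)=\bq(T)=0$. Explicitly,
\begin{equation}\label{adj2}
\begin{cases}
\displaystyle-\dot p_i=-\|v_i\|^2q_i+\frac\kappa{mN}\sum_{j=1}^NP_{x_j}q_j-\la w_i,x_i\ra q_i-\la q_i,x_i\ra w_i+\frac2N(x_i-\bar x),\\[3mm]
\displaystyle-\dot q_i=p_i-2\la q_i,x_i\ra v_i-\frac\gamma mq_i .
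\end{cases}
\end{equation}
Then
\[
\frac{\dd}{\dd t}\big(\la\bp,\bh\ra+\la\bq,\dot\bh\ra\big)
=\sum_{i=1}^N\la P_{x_i}q_i,\eta_i\ra-\la\nabla\ell(\bx),\bh\ra ,
\]
and the left side has integral zero over $[0,T]$. Hence
\[
\nabla\cJ(\bu)=\Big(\frac{2\lambda}Nu_i+P_{x_i}q_i\Big)_{i\in[N]},
\]
and every minimizer over $\cU^N$ satisfies $u_i=-\frac N{2\lambda}P_{x_i}q_i$ almost everywhere. These are the formulas in the arXiv version of \cite{HP}, except that there the term $\nabla_{x_i}\ell=\frac2N(x_i-\bar x)$ of \eqref{adj2} is printed with an extra scalar factor multiplying $\bar x$.

\subsection{First order model}
Now put $w_i:=\kappa\bar x+u_i$. The first order controlled system of \cite{HP} is
\begin{equation}\label{sys1}
\dot x_i=w_i-\la w_i,x_i\ra x_i,\qquad x_i(0)=x_i^0 .
\end{equation}
Its cost $\tilde\cJ(\bu)$ is the expression \eqref{cost}, evaluated along \eqref{sys1}. The next two statements recover \cite[Theorems 2.3 and 2.4]{HP}.

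\begin{theorem}\label{wp1}
For every $\bu\in\cU^N$, system \eqref{sys1} has a unique solution on $[0,T]$, and $\|x_i\|\equiv1$ for all $i\in[N]$.
\end{theorem}

\begin{proof}
Along the maximal solution, $r_i:=1-\|x_i\|^2$ satisfies $\dot r_i=-2\la w_i,x_i\ra r_i$ and $r_i(0)=0$. The coefficient is locally integrable, so $r_i\equiv0$. By (A) the solution exists on $[0,T]$.
\end{proof}

\begin{theorem}\label{opt1}
For every $M\in[0,\infty]$, the cost $\tilde\cJ$ attains its minimum on $\cK_M$.
\end{theorem}

\begin{proof}
Let $\tilde\cA$ be the set of $\bx\in H^1$ with $\|x_i\|\equiv1$ and $x_i(0)=x_i^0$ for all $i$, and put $\tilde U_i[\bx]:=\dot x_i-\kappa P_{x_i}\bar x$. Since $\tilde U_i[\bx]\perp x_i$, each $\bx\in\tilde\cA$ is the trajectory of $\tilde U[\bx]$. Conversely, the trajectory $\bx$ of a control $\bu$ lies in $\tilde\cA$ and has $\tilde U_i[\bx]=P_{x_i}u_i$. So there is a minimizing sequence $\tilde U[\bx^n]\in\cK_M$, and it is bounded in $L^2$.

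As $\|\dot x_i^n\|\le\|\tilde U_i[\bx^n]\|+|\kappa|$, by (B) a subsequence of $\bx^n$ converges weakly in $H^1$ and uniformly to some $\bx^*\in\tilde\cA$. Along it, $\ell(\bx^n)\to\ell(\bx^*)$ uniformly and $\tilde U[\bx^n]\rightharpoonup\tilde U[\bx^*]$ in $L^2$. By weak lower semicontinuity, $\tilde U[\bx^*]$ lies in $\cK_M$ and minimizes $\tilde\cJ$ there.
\end{proof}

The adjoint computation above applies with $H^1$ in place of $H^2$ and with the single pairing $\la\bp,\bh\ra$. It gives $\nabla\tilde\cJ(\bu)=\big(\frac{2\lambda}Nu_i+P_{x_i}p_i\big)_{i\in[N]}$, where
\[
-\dot p_i=\frac\kappa N\sum_{j=1}^NP_{x_j}p_j-\la w_i,x_i\ra p_i-\la p_i,x_i\ra w_i+\frac2N(x_i-\bar x),\qquad p_i(T)=0 .
\]
Every minimizer of $\tilde\cJ$ over $\cU^N$ therefore satisfies $u_i=-\frac N{2\lambda}P_{x_i}p_i$ almost everywhere.

\end{document}
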